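\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TS}{\mathsf{TS}}
\newcommand{\OPT}{\mathsf{OPT}}

\begin{document}

\title{Thompson Sampling for Makespan Bandits:\\ Two Machines Are Easy, Three Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the job scheduling bandit of Gopalan, Mannor and Mansour. In each of $T$ rounds, $N$ jobs with independent durations of unknown distribution are partitioned among $m$ identical machines. The learner sees the makespan, possibly with the names of the machines that attain it. The problem was proposed as one where Thompson sampling might avoid regret exponential in $N$. We show that the answer changes between two and three machines. All bounds below hold up to factors polynomial in $N$, the range of the durations and $\log T$. On two machines, with the names revealed, Thompson sampling has Bayesian regret at most $\sqrt T$ for every prior. On any fixed number $m\ge3$ of machines its regret under the worst prior is $\min\{T,\sqrt{2^NT}\}$, and \emph{every} algorithm can be forced to suffer linear regret for $2^N$ rounds. For $m\ge4$ this rate is also the minimax rate. If no job can outlast all the others together, the same threshold separates polynomial from exponential regret when only the makespan is seen. The two-machine problem becomes exponentially hard when the makespan is replaced by a noisy copy of its mean, so the use of the full reward distribution is essential.
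\end{abstract}

\section{Introduction}

In a complex bandit problem, each action combines many basic arms, and the learner sees only an aggregate of their outcomes. The number of actions is exponential in the number of arms, while the number of unknown parameters is not. The basic question is which of the two governs the regret. Gopalan, Mannor and Mansour \cite{GMM} proposed Thompson sampling \cite{Thompson} for such problems, and illustrated its advantage with the following example. \\

{\bf Job Scheduling:} The same $N$ jobs must be run in every round on $m$ identical machines. Their durations are random. The learner assigns the jobs to machines and pays the makespan, which is the time at which the last machine finishes. Individual durations are not reported. \\

They pointed out that Thompson sampling needs only the likelihood of the makespan, whereas UCB-type methods seem to require an exponential dependence on $N$. Their general regret bound has the form $\mathsf B+\mathsf C\log T$, and does not determine how either constant grows with $N$ in this example. To our knowledge, neither a polynomial upper bound nor an exponential lower bound on its minimax regret has been proved since. \\

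We prove both, and they meet between two and three machines. The table shows the regret when the learner sees the makespan and the machines that attain it. Factors polynomial in $N$, the range $K$ of the durations and $\log T$ are omitted.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Machines & Thompson sampling, worst prior & Minimax regret\\ \hline
$m=2$ & at most $\sqrt T$ & at most $\sqrt T$\\
$m=3$ & $\min\{T,\sqrt{2^NT}\}$ & at least $\min\{T,\,2^N+\sqrt{(3/2)^NT}\}$\\
fixed $m\ge4$ & $\min\{T,\sqrt{2^NT}\}$ & $\min\{T,\sqrt{2^NT}\}$
\end{tabular}
\end{center}

The two-machine bound puts no restriction on the shape of the distributions or on the prior. It cannot be derived from the class of mean cost functions, because we show that this class by itself is exponentially hard to optimize. In this sense the case made in \cite{GMM} for working with the likelihood is correct on two machines. On three machines no algorithm escapes the exponential cost, although the jobs are independent and the makespan is a convex, Lipschitz function of their durations. \\

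One fact drives both results. The expected makespan couples the characteristic functions of the machine loads only at frequencies that sum to zero. With two machines the frequencies are $u$ and $-u$, so anything that affects the cost is visible on whichever machine can be observed. With three machines, three different frequencies can interact, and each can be hidden until the right partition is played. \\

\noindent{\bf Related Work:} Makespan minimization with known distributions goes back at least to Kleinberg, Rabani and Tardos \cite{KRT}. Chen et al.\ \cite{Chen} learn general reward functions of independent arms when each played arm is observed. Benad\`e, Das and Lavastida \cite{BDL} obtain approximate regret bounds for a different scheduling objective, total completion time on one machine, under bandit feedback. The closest feedback model is the value-index feedback of Wang, Chen and Vojnovi\'c \cite{WCV}, where the maximum is taken over single arms. Our Theorem~\ref{thm:any} uses their idea of scanning values from the top, with sets of jobs in place of arms. This idea alone gives a factor $2^{N/2}$ even on two machines. Exponential lower bounds for aggregate feedback are known for dependent arms \cite{SJR} and for adversarial arms \cite{CHW}. Here the arms are independent and stochastic. \\

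Several of our tools are borrowed. The passage from confidence sets to Bayesian regret and the counting argument of Appendix~\ref{app:any} are due to Russo and Van Roy \cite{RVR13,RVR14}. Likelihood confidence sets are used as in \cite{Liu}, the determinant argument comes from linear bandits \cite{DHK}, and dissociated sets come from additive combinatorics \cite{TV}. Our hard distributions place a periodic pattern under a bell-shaped envelope, a device familiar from lattice smoothing \cite{MR} and statistical query lower bounds \cite{DKS}. The new steps are the phase analysis of Appendix~\ref{app:two} and the constructions of Appendices~\ref{app:lower} and~\ref{app:props}.

\section{Setup and Notation}

There are $N\ge2$ jobs and $m\ge2$ machines. A model $\theta=(\theta_1,\dots,\theta_N)$ gives each job a distribution on $\{0,\dots,K\}$, where $K\ge1$. Let $\Theta$ be the set of all such models and put $\Lambda:=NK$. In each round a fresh vector of durations $X$ is drawn from $\theta^*_1\otimes\dots\otimes\theta^*_N$, where $\theta^*\in\Theta$ is unknown. Write $X(S):=\sum_{i\in S}X_i$. \\

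An action, or \emph{schedule}, is an ordered partition $a=(S_1,\dots,S_m)$ of $[N]$ into possibly empty \emph{blocks}. Its makespan is $M:=\max_jX(S_j)$, and its cost is $h_\theta(a):=\E_\theta[M]$. Let $a^*(\theta)$ minimize $h_\theta$, with ties broken in a fixed order. We consider three kinds of observation $Y$.
\begin{itemize}
\item \emph{Bottleneck feedback:} $Y=(M,J)$, where $J:=\{j:X(S_j)=M\}$.
\item \emph{Makespan feedback:} $Y=M$.
\item \emph{Mean feedback:} $Y$ is $h_{\theta^*}(a)$ plus independent standard Gaussian noise.
\end{itemize}
Bottleneck feedback is the default, and $l(y;a,\theta)$ denotes its likelihood. \\

The regret of an algorithm that plays $A_1,\dots,A_T$ is
\[R_T(\theta^*):=\E\sum_{t=1}^T\big[h_{\theta^*}(A_t)-h_{\theta^*}(a^*(\theta^*))\big].\]
Its Bayesian regret under a prior $\pi$ is $\int R_T\,d\pi$. Let $\TS_m$ be the supremum over $\pi$ of the Bayesian regret of Algorithm~\ref{alg:ts} run with prior $\pi$. Let $\OPT_m$ be the minimax regret, that is, the infimum over algorithms of $\sup_{\theta^*}R_T(\theta^*)$. Both depend on $N,K,T$. The letters $c,C$ denote positive constants that may change from line to line.

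\begin{algorithm}[tbp]
\caption{Thompson Sampling for Scheduling}\label{alg:ts}
{\bf Input:} A prior $\pi_0=\pi$ on $\Theta$.

{\bf for} $t=1,2,\dots$
\begin{enumerate}
\item Sample a model $\theta$ from $\pi_{t-1}$ and run the schedule $A_t=a^*(\theta)$.
\item Observe $Y_t$ and set $\pi_t(d\theta)\propto l(Y_t;A_t,\theta)\,\pi_{t-1}(d\theta)$.
\end{enumerate}
{\bf end for}
\end{algorithm}

\section{Regret Performance: Overview}\label{sec:overview}

This section gives the intuition, together with one identity used in the proofs. Let $\Omega:=\{\pi k/\Lambda:0\le k<2\Lambda\}$. The function $\Lambda-|z|$ is the autocorrelation of an interval of length $\Lambda$ in $\mathbb Z_{2\Lambda}$. Hence, for integers $|z|\le\Lambda$,
\begin{equation}\label{eq:tri}
|z|=\Lambda-\sum_{u\in\Omega}\gamma_ue^{\ii uz},\qquad \gamma_u\ge0,\quad\sum_u\gamma_u=\Lambda .
\end{equation}
Let $\phi^\theta_u(S):=\E_\theta e^{\ii uX(S)}$. Choose an argument of each $\phi_u^\theta(\{i\})$, arbitrarily if it vanishes, and let $\alpha^\theta_u(S)$ be the sum of these arguments over $i\in S$. By independence, $\alpha_u^\theta(S)$ is an argument of $\phi_u^\theta(S)$. Put $\rho^\theta_u:=|\phi^\theta_u([N])|$. On two machines $2M=X([N])+|X(S_1)-X(S_2)|$, so
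\begin{equation}\label{eq:cost}
h_\theta(S_1,S_2)=\frac{\E_\theta X([N])+\Lambda}2-\frac12\sum_{u\in\Omega}\gamma_u\,\rho^\theta_u\,e^{\ii(\alpha^\theta_u(S_1)-\alpha^\theta_u(S_2))}.
\end{equation}

The amplitudes in \eqref{eq:cost} do not depend on the schedule. The phases are additive over jobs, so the phase of either block determines that of the other, up to one unknown constant. This matters because the faster machine is censored by the slower one. We show that the two machines cannot both be badly censored: if the law of the observation is known to accuracy $\epsilon$, then the \emph{product} of the errors in the two load distributions is of order $\epsilon$. At each frequency, one of the two phases is therefore known to accuracy about $\sqrt{\epsilon/\rho_u}$. This is just enough to linearize \eqref{eq:cost} with error of order $\epsilon$, and what remains is a linear problem of polynomial dimension. \\

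Now take three machines, and durations that look Gaussian apart from their residues modulo $6$. A hidden half $U$ of the small jobs have even durations, and the other half have durations divisible by $3$. A sum that contains both kinds is uniform modulo $6$ and says nothing about its summands. Three large jobs, one for each machine, let through only the frequencies $\frac12$, $\frac13$ and $\frac16$ (in cycles per unit time). They also keep small blocks from being observed. As a result, nothing is learned about $U$ until the exact partition is played. When it is played, the identity
\[\tfrac12+\tfrac13+\tfrac16=1\]
makes the three oscillations resonate, and the expected makespan drops by an inverse polynomial amount. The learner must search among roughly $2^N$ candidates for $U$.

\section{Regret Performance: Formal Results}

The following assumption, already built into $\Theta$, is in force throughout.

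\begin{assumption}[Independent jobs, finitely many durations]
The durations are independent across jobs and rounds, and take values in $\{0,\dots,K\}$.
\end{assumption}

\begin{thm}[Polynomial Regret on Two Machines]\label{thm:two}
There is an absolute constant $C$ such that, for all $N,K,T$,
\[\max\{\TS_2,\OPT_2\}\le C\,N^3\big(\Lambda\log(\Lambda T)\big)^{9/2}\sqrt T .\]
\end{thm}

\begin{thm}[Regret on Any Number of Machines]\label{thm:any}
There is an absolute constant $C$ such that, for all $m,N,K,T$,
\[\max\{\TS_m,\OPT_m\}\le C\,m\Lambda^3\log(\Lambda T)\,\min\{T,\sqrt{2^NT}\}.\]
\end{thm}

{\em Remark:} The guarantees for Thompson sampling are Bayesian. The bounds on $\OPT_m$ hold at every $\theta^*$, and are attained by optimism over likelihood confidence sets. We have not optimized the polynomial factors, and we make no claim about running time.

\begin{thm}[Exponential Regret on Three or More Machines]\label{thm:lower}
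For each $m\ge3$ there are $c_m,C_m>0$ with the following property. Let $N\ge m+4$, $T\ge1$ and $K\ge C_mN^2\log(NT)$, and put $\kappa:=c_m/(N^2\log(NT))$. Then
\begin{align*}
\TS_m&\ge\kappa\min\{T,\sqrt{2^NT}\}&&\text{if }m\ge3,\\
\OPT_m&\ge\kappa\min\{T,\sqrt{2^NT}\}&&\text{if }m\ge4,\\
\OPT_m&\ge\kappa\min\Big\{T,\ 2^N+\sqrt{(3/2)^NT}\Big\}&&\text{if }m=3.
\end{align*}
The bounds are witnessed by finitely supported priors, on models in which no job ever takes longer than all the others together.
\end{thm}

Taking $T=2^N$ and $K=O(N^3)$ shows that, for $m\ge3$ and any $\delta>0$, no algorithm has regret $\mathrm{poly}(N,K)\,T^{1-\delta}$. The proofs of the three theorems are in Appendices~\ref{app:any}--\ref{app:lower}.

\subsection{Scheduling and Observing Only the Makespan}

The lower bounds on $\OPT_m$ carry over to makespan feedback, which is less informative. For the upper bound, let $\omega(\theta):=\max_i\PP_\theta[X_i>X([N]\setminus\{i\})]$.

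\begin{proposition}[Two Machines, Makespan Feedback]\label{prop:only}
For $m=2$ there is an algorithm that uses makespan feedback and satisfies, for every $\theta^*\in\Theta$,
\[R_T(\theta^*)\le CN\Lambda\big(T^{2/3}\sqrt{\log\Lambda}+\omega(\theta^*)\,T\big).\]
\end{proposition}

For instance, $\omega=0$ whenever all possible durations are within a factor $N-1$ of each other. The models of Theorem~\ref{thm:lower} also have $\omega=0$. Thus, on the class $\{\omega=0\}$ and with the original feedback of \cite{GMM}, regret $\mathrm{poly}(N,K)\,T^{1-\delta}$ is achievable for some $\delta>0$ if and only if $m=2$.

\subsection{Scheduling and Observing Only the Mean}

\begin{proposition}[Two Machines, Mean Feedback]\label{prop:mean}
There are absolute constants $c,C>0$ such that the following holds for $m=2$, $N\ge6$ and $K\ge CN^3\log(NT)$. Every algorithm that uses mean feedback has, at some $\theta^*$ with $\omega(\theta^*)=0$,
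\[R_T(\theta^*)\ge\frac{c\,\min\{T,2^N\}}{N^4\log(NT)}.\]
\end{proposition}

Any guarantee that depends only on the class $\{h_\theta\}$ and on sub-Gaussianity of the noise, such as the eluder dimension bound of \cite{RVR13}, is subject to this lower bound. Propositions~\ref{prop:only} and~\ref{prop:mean} therefore give an exponential separation between using the distribution of a scalar cost and using its mean. Both are proved in Appendix~\ref{app:props}.

\section{Discussion \& Future Work}

The coupling between schedules removes the exponential cost of learning on two machines. On four or more machines it reduces the effective number of actions from $m^N$ to $2^N$, and no further. On three machines the minimax regret is determined up to polynomial factors for $T\le2^N$. For longer horizons our lower bound has base $3/2$ under the square root and our upper bound has base $2$. If the truth is below $2$, then Thompson sampling is exponentially suboptimal on three machines. \\

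We do not know whether Theorem~\ref{thm:two} holds under makespan feedback, or whether the term $\omega(\theta^*)T$ in Proposition~\ref{prop:only} can be removed. Finally, our hard distributions oscillate, and the gain that they hide is inverse polynomial. It would be useful to know which shape restrictions, such as log-concavity, restore polynomial regret on three machines.

\newpage
\noindent{\bf\Large Appendices}
\appendix

\section{Proof of Theorem \ref{thm:any}}\label{app:any}

This appendix also develops the tools needed for Theorem~\ref{thm:two}. Write $h_*:=h_{\theta^*}$ and
\[d_\theta(a):=\sum_y|l(y;a,\theta)-l(y;a,\theta^*)|.\]

\subsection{From prediction to regret}

Call the problem \emph{$(\tau,\chi)$-predictable} if, for every $\theta^*$, every $\epsilon\in[T^{-1/2},1]$ and all schedules $a_1,\dots,a_\tau$, there is an index $t\le\tau$ such that
\begin{equation}\label{eq:pred}
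\text{for all }\theta\in\Theta:\qquad d_\theta(a_s)\le\epsilon\ \ \forall s<t\quad\Longrightarrow\quad|h_\theta(a_t)-h_*(a_t)|\le\chi\epsilon .
\end{equation}

\begin{lemma}\label{lem:red}
If the problem is $(\tau,\chi)$-predictable and $\chi\ge\Lambda$, then
\[\max\{\TS_m,\OPT_m\}\le C\chi\sqrt{\tau T\Lambda\log(\Lambda T)}.\]
\end{lemma}

\begin{proof}
{\em Confidence sets.} Round each probability $\theta_i(x)$ up to a multiple of $1/(N(K+1)T)$. There are at most $\mathcal N:=(1+N(K+1)T)^{N(K+1)}$ rounded models. Each defines a product measure of mass at most $e^{1/T}\le1+2/T$, whose image $\bar l(\cdot;a,\theta)$ under the observation map dominates $l(\cdot;a,\theta)$.

Fix $a$ and $\theta$, write $l^*:=l(\cdot;a,\theta^*)$, and let $b_\theta(a):=\sum_y(\bar l\,l^*)^{1/2}$. Then
\[\tfrac14d_\theta(a)^2\le\|\sqrt l-\sqrt{l^*}\|_2^2\le2\|\sqrt{\bar l}-\sqrt{l^*}\|_2^2+2\|\sqrt{\bar l}-\sqrt l\|_2^2\le4(1-b_\theta(a))+\tfrac8T.\]
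Since $be^{1-b}\le1$, the process
\[\prod_{s<t}\Big(\frac{\bar l(Y_s;A_s,\theta)}{l(Y_s;A_s,\theta^*)}\Big)^{1/2}e^{1-b_\theta(A_s)}\]
is a nonnegative supermartingale under $\theta^*$. It depends on $\theta$ only through its rounding. By the maximal inequality, with probability at least $1-1/T$ none of these processes exceeds $\mathcal NT$.

Put $\ell_t(\theta):=\sum_{s<t}\log l(Y_s;A_s,\theta)$ and $\beta:=32(\log(\mathcal NT)+2)=O(\Lambda\log(\Lambda T))$. On the event just described,
\[\tfrac12\big(\ell_t(\theta)-\ell_t(\theta^*)\big)+\tfrac1{16}\sum_{s<t}d_\theta(A_s)^2\le\tfrac\beta{32}\qquad\text{for all }\theta\text{ and }t\le T.\]
So the set $\mathcal C_t:=\{\theta:\ell_t(\theta)\ge\max\ell_t-\beta/16\}$ contains $\theta^*$, and each of its members satisfies $\sum_{s<t}d_\theta(A_s)^2\le\beta$. \\

{\em Regret decomposition.} Let $\underline h_t(a):=\min_{\theta\in\mathcal C_t}h_\theta(a)$ and $a^*:=a^*(\theta^*)$. The regret in round $t$ equals
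\[[h_*(A_t)-\underline h_t(A_t)]+[\underline h_t(A_t)-\underline h_t(a^*)]+[\underline h_t(a^*)-h_*(a^*)].\]
For Thompson sampling with $\theta^*\sim\pi$, the middle term has mean zero, because $A_t$ and $a^*$ have the same law given the past. For the optimistic rule $A_t\in\arg\min\underline h_t$, it is nonpositive. On the event above, the last term is nonpositive and the first is at most
\[w_t:=\sup\Big\{|h_\theta(A_t)-h_*(A_t)|:\ \sum_{s<t}d_\theta(A_s)^2\le\beta\Big\}\le\chi.\]
Both regrets are therefore at most $\E\sum_tw_t+2\Lambda$. \\

{\em Counting.} Fix $\epsilon\in[T^{-1/2},1]$ and open $\lfloor\beta/\epsilon^2\rfloor+1$ empty lists. Go through the rounds with $w_t>\chi\epsilon$ in order. For each, choose $\theta$ with $\sum_{s<t}d_\theta(A_s)^2\le\beta$ and $|h_\theta(A_t)-h_*(A_t)|>\chi\epsilon$. Some list has $d_\theta\le\epsilon$ at all its entries, and we append $A_t$ to it. By predictability, no list reaches length $\tau$. Hence $\#\{t:w_t>\chi\epsilon\}\le\min\{T,2\tau\beta/\epsilon^2\}$. This bound is trivial for all other $\epsilon>0$. Integrating over $\epsilon$ gives $\sum_tw_t\le2\chi\sqrt{2\tau\beta T}$.
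\end{proof}

\subsection{What the bottleneck reveals}

Let $F_S$ be the distribution function of $X(S)$ under $\theta^*$, and let $G_a:=\prod_jF_{S_j}$. For $1\le y\le\Lambda$ put $\lambda^\theta_S(y):=\PP_\theta[X(S)\le y-1]/\PP_\theta[X(S)\le y]$, with $0/0:=0$. Let $\delta^\theta_S(y):=|\lambda^\theta_S(y)-\lambda^{\theta^*}_S(y)|$, which is at most $1$.

\begin{lemma}\label{lem:cens}
Let $a=(S_1,\dots,S_m)$ and $\theta\in\Theta$.
\begin{enumerate}
\item $G_a(y)\,\delta^\theta_{S_j}(y)\le d_\theta(a)$ for all $j$ and $y$.
\item The laws of $X(S)$ under $\theta$ and $\theta^*$ are within total variation distance $\sum_yF_S(y)\delta^\theta_S(y)$.
\item $|h_\theta(a)-h_*(a)|\le\Lambda\sum_y\sum_jG_a(y)\,\delta^\theta_{S_j}(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The events $\{M\le y\}$ and $\{M<y\}\cup\{M=y,\ j\notin J\}$ are determined by the observation, so their probabilities under the two models differ by at most $d_\theta(a)/2$. In either model, the second probability is the first multiplied by $\lambda_{S_j}(y)$. The triangle inequality gives part 1.

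We can generate $X(S)$ as the stopping point of a walk that starts at $\Lambda$ and continues from $y$ to $y-1$ with probability $\lambda_S(y)$. Couple the walks of the two models step by step. They first disagree at level $y$ with probability at most $F_S(y)\delta_S^\theta(y)$, which gives part 2. Now run the $m$ independent walks together. The makespan is the first level at which one of them stops, and under $\theta^*$ all of them reach $y$ with probability $G_a(y)$. The same coupling gives part 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Fix $\theta^*$, $\epsilon$ and $a_1,\dots,a_\tau$. Call $t$ a \emph{record} for $(S,y)$ if $S$ is a block of $a_t$, $G_{a_t}(y)>\epsilon$, and $G_{a_t}(y)>2G_{a_s}(y)$ for every $s<t$ such that $S$ is a block of $a_s$. Each pair has at most $1+\log_2T$ records. If $\tau>2^N\Lambda(1+\log_2T)$, some $t$ is a record for no pair.

Suppose that $d_\theta(a_s)\le\epsilon$ for all $s<t$. By part 1 of Lemma~\ref{lem:cens}, $G_{a_t}(y)\delta^\theta_S(y)\le2\epsilon$ for every $y$ and every block $S$ of $a_t$. By part 3, \eqref{eq:pred} holds with $\chi=2m\Lambda^2$. Lemma~\ref{lem:red} and the trivial bound $\Lambda T$ finish the proof.
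\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Let $m=2$, and fix $\theta^*$ and $\epsilon\in[T^{-1/2},1]$. In the notation of Section~\ref{sec:overview}, let $\vartheta_u:=\alpha^\theta_u-\alpha_u^{\theta^*}$ be the phase error of a model $\theta$. It is an additive set function. For complex numbers $z,z'$ with arguments $\alpha,\alpha'$, we will use
\begin{equation}\label{eq:phase}
|z|\,|e^{\ii(\alpha'-\alpha)}-1|\le|z-z'|+\big||z|-|z'|\big|\le2|z-z'|.
\end{equation}

\subsection{One of the two phases is accurate}

\begin{lemma}\label{lem:side}
For every schedule $a=(S_1,S_2)$ and every $u\in\Omega$, there is a block $B\in\{S_1,S_2\}$, depending only on $(\theta^*,\epsilon,a,u)$, with the following property. If $d_\theta(a)\le\epsilon$ and $\xi\in[-\pi,\pi]$ is congruent to $\vartheta_u(B)$ modulo $2\pi$, then
\[\rho_u^\theta\,\xi^2\le16\pi^2\Lambda^2\epsilon.\]
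\end{lemma}

\begin{proof}
Write $F_j:=F_{S_j}$. With $\epsilon/0:=\infty$, define
\[\eta_1:=\max_{1\le y\le\Lambda}\min\Big\{F_1(y),\frac\epsilon{F_2(y)}\Big\},\qquad \eta_2:=\max_{1\le y\le\Lambda}\min\Big\{F_2(y),\frac\epsilon{F_1(y)}\Big\}.\]
Both are positive, as $y=\Lambda$ shows. Let the maxima be attained at $y_1$ and $y_2$, and assume by symmetry that $y_1\le y_2$. Then $\eta_1\le F_1(y_1)\le F_1(y_2)$ and $\eta_2\le\epsilon/F_1(y_2)$. Hence $\eta_1\eta_2\le\epsilon$.

Put $E_j:=2\Lambda\eta_j$ and $x_j:=E_j/\max\{E_j,|\phi_u^{\theta^*}(S_j)|\}$. Let $B$ be the block with the smaller $x_j$. This choice does not involve $\theta$.

Now let $d_\theta(a)\le\epsilon$. Part 1 of Lemma~\ref{lem:cens} gives $F_j(y)\delta^\theta_{S_j}(y)\le\eta_j$, and then part 2 gives $|\phi_u^\theta(S_j)-\phi_u^{\theta^*}(S_j)|\le E_j$. By \eqref{eq:phase} and the triangle inequality,
\[|e^{\ii\vartheta_u(S_j)}-1|\le2x_j,\qquad |\phi_u^\theta(S_j)|\,x_j\le2E_j .\]
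Since $\rho_u^\theta=|\phi_u^\theta(S_1)|\,|\phi_u^\theta(S_2)|$, it follows that
\[\rho^\theta_u\,|e^{\ii\vartheta_u(B)}-1|^2\le4\rho_u^\theta x_1x_2\le16E_1E_2\le64\Lambda^2\epsilon.\]
Finally, $|\xi|\le\frac\pi2|e^{\ii\xi}-1|$.
\end{proof}

\subsection{Linearizing the cost}

Fix schedules $a_s=(S_{s,1},S_{s,2})$ for $s\le\tau$. Let $B_{s,u}$ be the block given by Lemma~\ref{lem:side}. Put $\sigma_{s,u}:=1$ if it is the first block and $\sigma_{s,u}:=-1$ otherwise. By additivity,
\begin{equation}\label{eq:flip}
\vartheta_u(S_{s,1})-\vartheta_u(S_{s,2})=\sigma_{s,u}\big(2\vartheta_u(B_{s,u})-\vartheta_u([N])\big).
\end{equation}

{\bf A basis for each frequency:} Phases are controlled only modulo $2\pi$, so we need a basis with small integer coefficients. For each $u$, go through $s=1,\dots,\tau$. \emph{Select} $B_{s,u}$ if its indicator vector is not a combination, with coefficients in $\{0,\pm1\}$, of those already selected for $u$.

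The selected vectors have distinct subset sums, since otherwise the last vector in a nontrivial relation would not have been selected. If there are $k$ of them, then $2^k\le(k+1)^N$, and so $k\le r:=\lceil2N\log_2(2N)\rceil$. Call the selected blocks $B_u^1,B_u^2,\dots$. For each $s$ and $u$, fix a representation
\begin{equation}\label{eq:basis}
\one_{B_{s,u}}=\sum_{k=1}^rz_{s,u,k}\,\one_{B_u^k},\qquad z_{s,u,k}\in\{0,\pm1\},
\end{equation}
in which $z_{s,u,k}=0$ unless $B_u^k$ has been selected by time $s$. Put $z_{s,u,0}:=1$. \\

{\bf Features:} Let $D:=1+4\Lambda(r+1)$. Define a row vector $\Phi_s\in\mathbb C^D$ with first coordinate $1$ and remaining coordinates
\[\Phi_s(u,\sigma,k):=\one\{\sigma=\sigma_{s,u}\}\;z_{s,u,k}\;e^{\ii(\alpha_u^{\theta^*}(S_{s,1})-\alpha_u^{\theta^*}(S_{s,2}))},\]
for $u\in\Omega$, $\sigma=\pm1$ and $0\le k\le r$. All coordinates have modulus at most $1$.

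Let $V_t:=\epsilon^2I+\sum_{s<t}\Phi_s^\dagger\Phi_s$, where $\dagger$ is the conjugate transpose. Each $t$ with $\Phi_tV_t^{-1}\Phi_t^\dagger>1$ at least doubles the determinant, and $\det V_{\tau+1}\le(\epsilon^2+\tau)^D$. So there are at most $D\log_2(1+\tau T)$ such indices. Take $\tau$ to be the least integer with
\[\tau>2\Lambda r+D\log_2(1+\tau T),\qquad\text{so that}\qquad\tau=O\big(N\Lambda\log^2(\Lambda T)\big).\]
Then there is an index $t\le\tau$ at which no block is selected for any $u$, and for which $\Phi_tV_t^{-1}\Phi_t^\dagger\le1$. We prove \eqref{eq:pred} for this $t$. \\

{\bf Parameters:} Let $\theta$ satisfy $d_\theta(a_s)\le\epsilon$ for all $s<t$. If $B_u^k$ was selected before time $t$, let $\xi_{u,k}\in[-\pi,\pi]$ be congruent to $\vartheta_u(B_u^k)$. Otherwise let $\xi_{u,k}:=0$. By Lemma~\ref{lem:side}, $\rho_u^\theta\xi_{u,k}^2\le16\pi^2\Lambda^2\epsilon$ for all $u,k$. By \eqref{eq:basis} and the choice of $t$,
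\begin{equation}\label{eq:lift}
\vartheta_u(B_{s,u})\equiv\sum_{k=1}^rz_{s,u,k}\,\xi_{u,k}\pmod{2\pi}\qquad\text{for all }s\le t.
\end{equation}
Define a column vector $\Psi_\theta$ with first coordinate $(\E_\theta X([N])+\Lambda)/2$ and
\[\Psi_\theta(u,\sigma,k):=-\tfrac12\gamma_u\,\rho_u^\theta\,e^{-\ii\sigma\vartheta_u([N])}\times\begin{cases}1,&k=0,\\2\ii\sigma\xi_{u,k},&k\ge1.\end{cases}\]
Its coordinates have modulus at most $\pi\Lambda$. Substitute \eqref{eq:flip} and \eqref{eq:lift} into \eqref{eq:cost}, and use $|e^{\ii x}-1-\ii x|\le x^2/2$. For all $s\le t$ this gives
\begin{equation}\label{eq:lin}
|h_\theta(a_s)-\Phi_s\Psi_\theta|\le\sum_u\gamma_u\rho_u^\theta\Big(\sum_k|\xi_{u,k}|\Big)^2\le16\pi^2r^2\Lambda^3\epsilon .
\end{equation}
For $\theta=\theta^*$ all phase errors vanish, and $h_*(a_s)=\Phi_s\Psi_{\theta^*}$ exactly. \\

{\bf Conclusion:} Let $v:=\Psi_\theta-\Psi_{\theta^*}$. For $s<t$ we have $|h_\theta(a_s)-h_*(a_s)|\le\Lambda\epsilon$, so \eqref{eq:lin} gives $|\Phi_sv|\le Cr^2\Lambda^3\epsilon$. By Cauchy--Schwarz,
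\[|\Phi_tv|^2\le(\Phi_tV_t^{-1}\Phi_t^\dagger)(v^\dagger V_tv)\le4\pi^2\Lambda^2D\epsilon^2+C\tau r^4\Lambda^6\epsilon^2 .\]
Using \eqref{eq:lin} at $s=t$, we obtain \eqref{eq:pred} with $\chi=C\sqrt\tau\,r^2\Lambda^3$. By Lemma~\ref{lem:red}, both regrets are at most
\[C\tau r^2\Lambda^3\sqrt{T\Lambda\log(\Lambda T)}\le CN^3\big(\Lambda\log(\Lambda T)\big)^{9/2}\sqrt T.\]
This proves Theorem~\ref{thm:two}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Constants in this appendix may depend on $m$.

\subsection{Durations with prescribed residues}

Fix integers $q,n\ge2$. A \emph{die} is a uniform variable on $\{0,\dots,q-1\}$, and $\psi$ denotes its characteristic function. For an integer $w\ge1$, let $f_w$ be the law of a sum of $wn$ independent dice. This sum is exactly uniform modulo $q$.

A \emph{profile} is a probability distribution $p$ on $\mathbb Z_q$. Its transform is $\hat p(v):=\sum_xp(x)e^{\ii vx}$, where $v$ ranges over the $q$ multiples of $2\pi/q$ modulo $2\pi$. Define the probability distribution
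\[f_w^p(x):=q\,f_w(x)\,p(x\bmod q).\]

\begin{lemma}\label{lem:dice}
Let $w=w_1+\dots+w_k$ and $p=p_1*\dots*p_k$. The total variation distance between $f_{w_1}^{p_1}*\dots*f_{w_k}^{p_k}$ and $f_w^p$ is at most $w^2q^2n2^{-n/2}$.
\end{lemma}

\begin{proof}
The characteristic function of $f_w^p$ at $u$ is $\sum_v\hat p(v)\psi(u-v)^{wn}$. For $\pi/q\le|t|\le\pi$ we have $|\psi(t)|\le1/(q\sin\frac\pi{2q})\le2^{-1/2}$. So this sum is within $q2^{-n/2}$ of the single term in which $v$ is nearest to $u$. The corresponding terms for the $k$ factors have modulus at most $1$, and their product is the term for $f_w^p$. Hence the two characteristic functions differ by at most $(k+1)q2^{-n/2}\le2wq2^{-n/2}$ everywhere. By Fourier inversion, so do the two mass functions. They are supported on a common set of at most $wnq$ points.
\end{proof}

Put $L:=mNnq$. A job of \emph{weight} $w$ and profile $p$ has duration $wL+\xi$, where $\xi\sim f_w^p$. We use $N':=N-m$ \emph{small} jobs of weight $1$, and $m$ \emph{big} jobs. Big job $j$ has weight $N-k_j$, where the \emph{quotas} $k_j\ge0$ sum to $N'$. The total weight is $mN$. The following facts are immediate.
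\begin{itemize}
\item A set of jobs of total weight $w$ has load in $[wL,(w+1)L)$. So the observation depends only on the loads of the heaviest machines. Also, $K\ge(N+1)L$ suffices, and $\omega=0$.
\item A heaviest machine has weight at least $N>N'$, so it holds a big job. If its only big job is $j$, it holds at least $k_j$ small jobs.
\item The largest weight equals $N$ if and only if each machine holds one big job $j$ and exactly $k_j$ small jobs. Call such a schedule \emph{balanced}. Any unbalanced schedule has a larger makespan than any balanced one.
\end{itemize}

In the \emph{ideal version} of a model, the loads are independent, and a machine of weight $w\ge1$ has load $wL+\xi$ with $\xi\sim f_w^p$. Here $p$, the profile of the machine, is the convolution of the profiles of its jobs. By Lemma~\ref{lem:dice}, the real and ideal load vectors are within total variation distance $\zeta:=m^3N^2q^2n2^{-n/2}$. All loads are at most $\Lambda_0:=(mN+1)L$. Coupling round by round shows that the regrets of any algorithm in the two versions differ by at most $3T^2\Lambda_0\zeta$.

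Take $n:=\lceil C_1\log(NT)\rceil$ and put $\nu:=Nn$. The ideal lower bounds that we use are all at least $c/(N\nu)$, with $c$ independent of $C_1$. For large $C_1$, the error $3T^2\Lambda_0\zeta$ is less than half of this. So we may work in the ideal version. We will have $q\le8$, so $(N+1)L=O(N^2\log(NT))$, as required.

\subsection{Hiding a block}

Choose nonzero frequencies with $v_1+v_2+v_3\equiv0\pmod{2\pi}$. For $j\le3$, big job $j$ has profile
\begin{equation}\label{eq:prof}
x\mapsto\big(1+\epsilon_j\cos(v_jx+\varphi_j)\big)/q,\qquad(\epsilon_1,\epsilon_2,\epsilon_3)=(\epsilon,1,1).
\end{equation}
The amplitude $\epsilon\in(0,1]$ and the phases $\varphi_j$ are chosen later. Any further big jobs have uniform profiles.

Let $\mathcal U$ be the family of all sets of $k_1$ small jobs. In the model $\theta_U$, for $U\in\mathcal U$, the small jobs in $U$ have profile $P$ and the others have profile $Q$. In the null model $\theta_0$, all small jobs have profile $Q_0$. We use the four designs below. A set stands for the uniform profile on it. One quota is listed, $k_1$ is the remainder of $N'$, and all other quotas are $0$.
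\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c|c|c|c}
Design&$m$&$q$&$(v_1,v_2,v_3)$&$P$&$Q$&$Q_0$&Quota\\ \hline
I&$\ge4$&6&$(\pi,\frac{2\pi}3,\frac\pi3)$&$\{0,2,4\}$&$\mathbb Z_6$&$Q$&$k_4=\lfloor N'/2\rfloor$\\
II&3&6&$(\pi,\frac{2\pi}3,\frac\pi3)$&$\{0,2,4\}$&$\{0,3\}$&$\mathbb Z_6$&$k_2=\lfloor N'/2\rfloor$\\
III&3&8&$(-\frac\pi2,\frac\pi4,\frac\pi4)$&$P_8$&$\{1,7\}$&$Q$&$k_2=\lfloor N'/3\rfloor$\\
IV&3&6&$(\pi,\frac{2\pi}3,\frac\pi3)$&$\{0\}$&$\{0,3\}$&$Q$&$k_2=\lfloor N'/2\rfloor$
\end{tabular}
\end{center}
The profile $P_8$ has mass $(1+2^{-1/2})/2$ at $0$ and the rest at $4$. The transforms of $P,Q,Q_0$ are real and even. In every design, $\hat P(v_1)=1$, $\hat Q(v_1)=\hat Q_0(v_1)=0$, and $|\mathcal U|\ge4$.

A schedule \emph{hits} $U$ if it is balanced and the small jobs placed with big job $1$ are exactly those of $U$. A schedule hits at most one member of $\mathcal U$.

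\begin{lemma}\label{lem:hide}
Suppose that $a$ does not hit $U$. In Design IV, suppose also that $a$ is balanced. Then the ideal observation at $a$ has the same law under $\theta_U$ and $\theta_0$.
\end{lemma}

\begin{proof}
It suffices to show that each heaviest machine has the same profile in both models. The transform of that profile is the product of the transforms of its jobs. Big job $j$ makes it vanish outside $\{0,\pm v_j\}$, or outside $\{0\}$ if $j\ge4$.

Suppose that the only big job on the machine is job $1$. The machine has at least $k_1$ small jobs. If they were all in $U$, then $a$ would be balanced and would hit $U$. So one of them lies outside $U$. Since $\hat Q(v_1)=\hat Q_0(v_1)=0$, the profile is uniform in both models.

Otherwise the machine holds a big job $j\ge2$. In Designs I and III, the transforms $\hat P,\hat Q,\hat Q_0$ agree at $v_2$ and $v_3$. Their common value is $0$ in Design I and $2^{-1/2}$ in Design III. In Design IV they all equal $1$ at $v_2$, and big job $3$ is alone on its machine. This settles these three designs.

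In Design II, two big jobs together give a uniform profile. Big job $3$ alone has the same profile in both models, and adding a small job makes it uniform, because $\hat P,\hat Q,\hat Q_0$ vanish at $v_3$. Finally, suppose that the only big job is job $2$. If the machine held no job of $U$, it would hold exactly the $k_2$ small jobs outside $U$, and $a$ would hit $U$. So it holds a job of $U$. Since $\hat P(v_2)=\hat Q_0(v_2)=0$, the profile is uniform in both models.
\end{proof}

\subsection{The gain from resonance}

Under $\theta_U$, at a schedule that hits $U$, the machines of big jobs $1,2,3$ have the profiles \eqref{eq:prof} with amplitudes $(\epsilon,\mu,1)$. Here $\mu=2^{-k_2/2}$ in Design III and $\mu=1$ in the others. All other machines have uniform profiles. Let $h_1$ be the ideal cost of such a schedule, and let $h_0$ be the ideal cost of a balanced schedule under $\theta_0$.

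\begin{lemma}\label{lem:gain}
If $\nu$ exceeds a suitable constant, the phases can be chosen so that $\Delta:=h_0-h_1\ge c\,\epsilon\mu/\nu$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_m$ be independent with law $f:=f_N$ and distribution function $F$. Put
\[\Gamma:=\E\Big[e^{\ii(v_1\xi_1+v_2\xi_2+v_3\xi_3)}\max_j\xi_j\Big].\]
As a function of $(\varphi_1,\varphi_2,\varphi_3)$, the gain $\Delta$ is a real trigonometric polynomial. Its mean is zero, because both costs average to the cost with all profiles uniform. The cost $h_0$ does not depend on $\varphi_1$, so the coefficient of $e^{\ii(\varphi_1+\varphi_2+\varphi_3)}$ in $\Delta$ is $-\epsilon\mu\Gamma/8$. The maximum of a function with mean zero is at least half its mean absolute value. Hence $\max\Delta\ge\epsilon\mu|\Gamma|/16$, and it remains to show that $|\Gamma|\ge c/\nu$.

For $v\in\{v_1,v_2,v_3\}$ let
\[F_v(x):=\sum_{y\le x}f(y)e^{\ii vy},\qquad g_v(x):=(1-e^{-\ii v})e^{-\ii vx}F_v(x).\]
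These functions have finite support, since $\psi(v)=0$. Writing the maximum as $\sum_{x\ge0}(1-\one\{\max_j\xi_j\le x\})$ gives $\Gamma=-\sum_xF_{v_1}F_{v_2}F_{v_3}F^{m-3}$. Because $v_1+v_2+v_3\equiv0$, the factors $e^{-\ii v_jx}$ cancel, and
\begin{equation}\label{eq:gamma}
|\Gamma|\ge\frac18\Big|\sum_xg_{v_1}(x)\,g_{v_2}(x)\,g_{v_3}(x)\,F(x)^{m-3}\Big|.
\end{equation}

We compare $g_v$ with $f$. The transform $\sum_xg_v(x)e^{\ii tx}$ equals $(1-e^{-\ii v})\psi(t)^\nu/(1-e^{\ii(t-v)})$. So the transform of $g_v-f$ is
\[\psi(t)^{\nu-1}\cdot\frac{\psi(t)}{1-e^{\ii(t-v)}}\cdot e^{-\ii v}(e^{\ii t}-1).\]
The middle factor is bounded, again because $\psi(v)=0$. Also $|\psi(t)|\le e^{-ct^2}$ on $[-\pi,\pi]$. Thus this transform is at most $C|t|e^{-c\nu t^2}$ in modulus. Fourier inversion and Parseval's identity give
\[\|g_v-f\|_\infty\le C/\nu,\qquad\|g_v\|_2^2+\|f\|_2^2\le C\nu^{-1/2}.\]
Replacing the three factors $g_{v_j}$ by $f$ one at a time therefore changes the sum in \eqref{eq:gamma} by at most $C\nu^{-3/2}$.

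The law $f$ is symmetric about its mean $\bar x$ and has variance $s^2=O(\nu)$. By Chebyshev's inequality, the interval $[\bar x,\bar x+2s]$ has mass at least $3/8$, and $F\ge1/2$ on it. By H\"older's inequality,
\[\sum_xf(x)^3F(x)^{m-3}\ge2^{3-m}\frac{(3/8)^3}{(2s+1)^2}\ge\frac c\nu.\]
This dominates $C\nu^{-3/2}$ when $\nu$ is large.
\end{proof}

\subsection{The cost of the search}\label{sec:search}

Fix the phases given by Lemma~\ref{lem:gain}, and put the uniform prior on $\{\theta_U:U\in\mathcal U\}$. In Designs I--III, consider any algorithm. In Design IV, consider Thompson sampling with this prior. It plays only balanced schedules, since every optimal schedule is balanced. We extend it to histories of probability zero by a fixed balanced schedule.

Let $H_U$ be the number of rounds that hit $U$. Let $\PP_U$ and $\PP_0$ be the laws of the history in the ideal versions of $\theta_U$ and $\theta_0$. By Lemma~\ref{lem:hide}, a schedule that does not hit $U$ costs at least $h_0$ under $\theta_U$. So the regret under $\theta_U$ is at least $\Delta(T-\E_UH_U)$. Also $\sum_UH_U\le T$. Writing $\operatorname{avg}$ for the average over $U$, we have
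\begin{equation}\label{eq:avg}
\operatorname{avg}\E_UH_U\le T/|\mathcal U|+T\operatorname{avg}\mathrm{TV}(\PP_0,\PP_U).
\end{equation}
If the average total variation distance is at most $1/4$, the Bayesian regret is therefore at least $\Delta T/2$. \\

{\bf Designs I, III and IV:} Take $\epsilon:=\frac14\min\{1,\sqrt{|\mathcal U|/T}\}$. At a hit, the two models differ only on the machine of big job $1$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the Kullback--Leibler divergence contributed by that round is at most $\epsilon^2$. Other rounds contribute nothing, so $\mathrm{KL}(\PP_0\|\PP_U)\le\epsilon^2\E_0H_U$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\epsilon\sqrt{T/|\mathcal U|}\le1/4$. The Bayesian regret is thus at least
\begin{equation}\label{eq:lb}
\frac{c\,\mu}\nu\min\big\{T,\sqrt{|\mathcal U|\,T}\big\}.
\end{equation}
In Designs I and IV, $\mu=1$ and $|\mathcal U|\ge2^{N'}/(N'+1)$. Since $\nu=O(N\log(NT))$, this proves the first two claims of the theorem.

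In Design III, $k_2$ maximizes $\binom{N'}k2^{-k}$ over $k$, so $\mu^2|\mathcal U|\ge(3/2)^{N'}/(N'+1)$. For $T\ge2^N$, the bound \eqref{eq:lb} is then at least $c\sqrt{(3/2)^NT}/(N\nu)$. \\

{\bf Design II:} Take $\epsilon:=1$, and consider only the first $T':=\min\{T,\lfloor|\mathcal U|/4\rfloor\}$ rounds. The two histories can be coupled until the first hit, so $\mathrm{TV}(\PP_0,\PP_U)\le\E_0H_U$. The average of this is at most $1/4$. By \eqref{eq:avg} with $T'$ in place of $T$, the Bayesian regret is at least $\Delta T'/2\ge c\min\{T,2^N\}/(N\nu)$. \\

The better of Designs II and III gives the third claim. \qed

\section{Proofs of Propositions \ref{prop:only} \& \ref{prop:mean}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:only}]
Let $I_0:=[N]$ and $I_i:=[N]\setminus\{i\}$. For $0\le i\le N$, play the schedule $(I_i,[N]\setminus I_i)$ for $n:=\lceil T^{2/3}\rceil$ rounds, stopping if the horizon is reached. Let $\hat\phi_{u,i}$ be the average of $e^{\ii uM}$ over these rounds. Choose $\hat\theta\in\Theta$ to minimize
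\[e(\theta):=\max_{0\le i\le N,\ u\in\Omega}|\hat\phi_{u,i}-\phi_u^\theta(I_i)|,\]
and play $a^*(\hat\theta)$ from then on.

The observed makespan equals $X(I_i)$ except with probability at most $\omega(\theta^*)$. By Hoeffding's inequality, $\E\,e(\theta^*)\le2\omega(\theta^*)+C\sqrt{(\log\Lambda)/n}$.

Put $\delta:=2e(\theta^*)$, so that $|\phi_u^{\hat\theta}(I_i)-\phi_u^{\theta^*}(I_i)|\le\delta$ for all $u$ and $i$. Let $\vartheta_u$ be the phase error of $\hat\theta$. Since $|\phi_u^{\theta^*}(I_i)|\ge\rho_u^{\theta^*}$, inequality \eqref{eq:phase} gives $\rho_u^{\theta^*}|e^{\ii\vartheta_u(I_i)}-1|\le2\delta$. As $\vartheta_u(\{i\})=\vartheta_u(I_0)-\vartheta_u(I_i)$, we get
\[\rho_u^{\theta^*}|e^{\ii\vartheta_u(\{i\})}-1|\le4\delta\qquad(1\le i\le N).\]
Also $|\rho_u^{\hat\theta}-\rho_u^{\theta^*}|\le\delta$. So, for every schedule, the coefficient of $\gamma_u$ in the sum in \eqref{eq:cost} differs between the two models by at most $(4N+1)\delta$. By \eqref{eq:tri}, the means of $X([N])$ differ by at most $\Lambda\delta$. Hence $\max_a|h_{\hat\theta}(a)-h_*(a)|\le(2N+1)\Lambda\delta$. The regret is at most $(N+1)n\Lambda+2(2N+1)\Lambda T\,\E\delta$, which gives the claim.
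\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
Use the weights and notation of Appendix~\ref{app:lower}, with $m=2$, $q=2N+1$, $k_2=\lfloor N'/2\rfloor$ and $k_1=N'-k_2$. In $\theta_U$, small job $i$ has the profile concentrated at $\one\{i\in U\}$. Big job $j$ has duration
\[(N-k_j)L+\xi+\one\{\xi\equiv r_j\},\qquad\xi\sim f_{N-k_j},\qquad(r_1,r_2):=(-k_1,0),\]
where congruences are modulo $q$. A set of weight $w$ still has load in $[wL,(w+1)L)$. Every job has weight less than $N$, so $\omega=0$, and $K\ge CN^3\log(NT)$ suffices.

Each die is independent of the residue of a sum of $n\ge2$ dice that contains it. So the mean duration of a small job does not depend on its profile. The cost of an unbalanced schedule is the mean load of its heavier machine, and therefore does not depend on $U$.

Now take a balanced schedule that places $z$ jobs of $U$ with big job $2$. Condition on the residue of each big job's $\xi$ and apply Lemma~\ref{lem:dice}. Up to total variation distance $\zeta$, the two loads are $NL+\Xi_j+\one\{\Xi_j\equiv s_j\}$, where $\Xi_1,\Xi_2$ are independent with law $f=f_N$, and $(s_1,s_2)=(-z,z)$. After subtracting $NL$, their distribution functions are $F(x)-f(x)\one\{x\equiv s_j\}$. Since $s_1\equiv s_2$ only when $z=0$, the expected maximum is
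\[NL+\sum_{x\ge0}\big(1-F(x)^2\big)+\sum_{j=1}^2\sum_{x\equiv s_j}f(x)F(x)-\one\{z=0\}\sum_{x\equiv0}f(x)^2 .\]

We have
\[q\sum_{x\equiv s}f(x)F(x)=\PP[\Xi_2\le\Xi_1\mid\Xi_1\equiv s],\qquad q\sum_{x\equiv s}f(x)^2=\PP[\Xi_2=\Xi_1\mid\Xi_1\equiv s].\]
The variable $\nu(q-1)-\Xi_2$ has law $f$, whose profile is uniform. By Lemma~\ref{lem:dice}, conditioning on $\Xi_1\equiv s$ therefore changes the law of $\Xi_1-\Xi_2$ by at most $\zeta$. Put $\Delta:=\PP[\Xi_1=\Xi_2]/q$. Since $f$ has at most $\nu q$ atoms, $\Delta\ge1/(\nu q^2)$.

We conclude that there is a function $h_0$, independent of $U$ and minimized by every balanced schedule, such that
\[\big|h_{\theta_U}(a)-h_0(a)+\Delta\one\{a\text{ hits }U\}\big|\le C\Lambda_0\zeta\qquad\text{for all }a\text{ and }U.\]
Under unit Gaussian noise, replacing $h_{\theta_U}$ by $h_0-\Delta\one\{\cdot\text{ hits }U\}$ changes the regret of any algorithm by at most $CT^2\Lambda_0^2\zeta$. For these new costs, the argument for Design II in Appendix~\ref{sec:search} gives average regret at least $\frac12\Delta\min\{T,\lfloor|\mathcal U|/4\rfloor\}$. This is at least $c\min\{T,2^N\}/(N^4n)$. For $n=\lceil C_1\log(NT)\rceil$ with $C_1$ large, the replacement error is less than half of this bound.
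\end{proof}

\end{document}
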